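# Communication-Free Estimation of State and Parameters in Cooperative Manipulation of a 3D Rigid Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents carries an unknown rigid body in three dimensions. Each agent measures only the linear velocity of its own contact point, in a private frame. The agents exchange no messages, have no identifiers or common time origin, and do not know how many they are. We give two randomized algorithms with which every agent estimates the mass, inertia tensor, center of mass, attitude and twist of the load, and the size, centroid and grasp Gramian of the team.

Both algorithms run alongside any task with bounded Lipschitz wrenches and bounded angular rate. After a short transient they add arbitrarily small wrenches, at the price of a high actuation bandwidth. The contact points must not be collinear, and a null set of loads is excluded when all but one of them are.

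For velocity noise bounded by a small $\delta$, the first algorithm, which uses forces and torques, has error $O(\delta^{1/2})$ on the parameters and the attitude and $O(\delta^{1/4})$ on the twist. Under an unknown Lipschitz environmental force, no algorithm with bounded forces estimates the mass to a better order, even if it is centralized. The second algorithm uses only forces and has error $O(\delta^{1/8})$. We also show that randomization is necessary.

## I. Introduction

This paper shows that the quantities needed to manipulate an unknown load cooperatively can be estimated with no communication network, by agents that sense only the velocity of their contact points.

The estimation problem was posed by Franchi, Petitti and Rizzo [1]. They solved it for a planar load, assuming a connected communication graph, a common reference frame and a known number of agents. They observed that communication-free methods needed stronger assumptions, such as synchronized maneuvers and richer sensing, and they named three-dimensional manipulation as the next goal. The network seems hard to remove. A single agent sees three of the six components of the twist, and none of the wrenches applied by its teammates.

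We remove it with two algorithms that have the following properties:

- *(i)* all agents run the same program and send no messages;
- *(ii)* frames and time origins are private, and the team size is unknown;
- *(iii)* the task is unknown to the estimator and need not be exciting, so the load may even be held still;
- *(iv)* memory and computation per agent, for given design constants, do not depend on the team size;
- *(v)* the first algorithm estimates the mass with the best possible order in the noise, and the second applies no torque.

Each agent emulates small masses attached to its contact point through dampers, and shakes the load at a few random frequencies. At a given frequency, the load and the team respond together as one rigid body with a *complex* inertia matrix. The response at a single contact determines nine of the ten entries of this matrix. Choosing the emulated masses at random makes the missing direction change with the frequency, even for a symmetric load, so that five frequencies determine everything. The identified matrices turn with the load, and therefore also reveal its attitude and angular velocity.

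The guarantees hold under Assumptions 1 and 2 below. They give any prescribed accuracy when the probing frequency is high enough and the noise is small enough. They rely on a rigid load and ideal actuators at that frequency. The constants depend on the team size and the probe amplitude and are not optimized. The paper contains no simulations.

*Related works:* Three-dimensional identification is treated in [2], [3] by combining twist, acceleration and wrench data from several agents. Marino and Pierri [4] identify a 3D load without communication and without knowing the team size. Their method needs a dedicated estimation stage with prescribed wrenches and, as discussed in [1], synchronization and pose measurements in a common frame. The adaptive controller of [5] avoids a separate identification stage but needs a shared measurement of the load state.

The idea closest to ours appears in [6], where the known impedance of the teammates lets an agent write a local regression for the grasp. There each agent measures its pose, twist and acceleration, and knows the references and relative orientations of all agents. In [7], a leader probes a designed follower reaction to locate obstacles, with the load and the grasp known.

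Several of our tools are classical. Inertial parameters are obtained from frequency responses in modal testing [8]. Signal injection provides virtual measurements [9], in particular the rotor angle of a salient motor [10]. Sinusoidal probing of one node can count the nodes of a diffusive network [11]. Our lower bound follows the pattern of the square-root bound for differentiators [12]. The new parts are the identifiability of both load and team from one contact velocity, and its use by all agents at once during an unknown motion.

## II. Model and Problem Statement

The load has center of mass $C$, mass $m>0$ and inertia tensor $J(t)\succ0$ about $C$, expressed in an inertial frame. Its twist is $\xi=(v_C,\omega)$. Agent $i\in\{1,\dots,n\}$ holds it at a body point $C_i$, whose position relative to $C$ is $r_i(t)$. Let $[q]$ be the matrix of $q\times(\cdot)$, and set

$$
G_i=\begin{bmatrix}I&0\\ [r_i]&I\end{bmatrix},\qquad E=\begin{bmatrix}I\\0\end{bmatrix},\qquad M_C=\operatorname{diag}(mI,J).
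$$

If agent $i$ applies the wrench $u_i\in\mathbb R^6$ at $C_i$, then

$$
M_C\dot\xi=\sum_{i=1}^n G_iu_i+g-(0,\ \omega\times J\omega),\tag{1}
$$

where the unknown wrench $g$ collects gravity and other environmental effects. The agent measures

$$
y_i=v_i+e_i,\qquad v_i=E^\top G_i^\top\xi,\qquad |e_i|\le\delta.\tag{2}
$$

The noise $e_i$ is measurable and otherwise arbitrary.

Each agent expresses $y_i$ and $u_i$ in its own right-handed frame, which is fixed in space and has unknown orientation. Physical units are common. The clocks run at the same rate and have arbitrary offsets. We write $u_i=\varphi_i+\tilde u_i$, where $\varphi_i$ comes from the task controller and $\tilde u_i$ from the estimator.

**Assumption 1 (task).** On an interval $[0,T)$, with $T\le\infty$, the wrenches $\varphi_i$ and $g$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz in time, and $|\omega|\le\Lambda$.

**Assumption 2 (grasp).** The contact points are distinct and not collinear. If the contact points other than some $C_i$ lie on a line, then $Jr_i$ is not a nonzero multiple of the perpendicular from $C_i$ to that line.

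If the grasp contains four points of which no three are collinear, Assumption 2 holds for *every* load. For any other non-collinear grasp, such as a triangle, it holds for almost every load.

As in [1], let $z_C=\frac1n\sum_jr_j$ be the position of the centroid of the contacts relative to $C$, and let $z_i=r_i-z_C$. The *grasp Gramian* is $\Gamma_C=\sum_jG_jEE^\top G_j^\top$.

**Problem (Communication-Free Estimation).** Design one program, run by every agent, whose only inputs are $y_i$, a private clock and private random numbers. It must choose $\tilde u_i$ and estimate, in the frame of the agent:

1. the mass $m$ and the inertia tensor $J(t)$;
2. the vectors $z_i(t)$ and $z_C(t)$;
3. the number $n$ and the Gramian $\Gamma_C(t)$;
4. the attitude $R(t)$ of a body frame that is the same for all agents;
5. the velocities $v_C(t)$ and $\omega(t)$.

Items 1, 2 and 5 are the spatial versions of the six quantities estimated in [1].

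## III. Overview of the Two Algorithms

The program has two design constants, an amplitude $\mu\in(0,1]$ and a rate $\nu\ge1$. At start-up, agent $i$ draws a weight $\rho_i$ and five frequencies $\theta_{i1},\dots,\theta_{i5}$, independently and uniformly from $[1,2]$.

Both algorithms are built from *layers*. A layer of rate $\lambda$ and dimension $d\in\{3,6\}$ runs three filters

$$
\dot w_{ik}=a_{ik},\qquad a_{ik}=k\lambda\,(y_i-w_{ik}),\qquad k=1,2,3,\tag{3}
$$

and contributes to $\tilde u_i$ the wrench

$$
-\mu E\,(a_{i1}+\rho_ia_{i2}+\rho_ia_{i3})+\mu E_d\,\chi(t)\sum_{\ell=1}^5\cos(\lambda\theta_{i\ell}t).\tag{4}
$$

Here $E_3=E$, $E_6=I_6$, and $\chi\in\mathbb R^d$ has components $\chi_k(t)=\cos(2\pi k\sqrt\lambda\,t)$. Time is read from the private clock. The first term of (4) is the reaction of three masses $\mu,\mu\rho_i,\mu\rho_i$ attached through dampers. The second term is the probe.

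- The **first algorithm** uses one layer, with $\lambda=\nu$ and $d=6$.
- The **second algorithm** uses two layers with $d=3$, of rates $\nu$ and $\nu^{1/4}$. It applies no torque.

In the analysis, $t=0$ is any instant from which all agents are running and at which $|w_{ik}-v_i|\le\Lambda$ for all filters. The agents need not know this instant.

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $\mu\in(0,1]$, and let all agents run the first algorithm. For almost every draw there are constants $c$ and $\nu_0$ with the following property. If $\nu\ge\nu_0$ and $\delta\le\nu^{-2}$, then for every agent and every $t\in[8\nu^{-1/2},T)$:*

- *(a) the errors on items 1–4 are at most $c\,\nu^{-1}$;*
- *(b) the errors on item 5 are at most $c\,\nu^{-1/2}$;*
- *(c) $|\tilde u_i(t)|\le c_0\mu$, where $c_0$ depends only on the load, the grasp and $\Lambda$.*

**Theorem 2.** *The same statement holds for the second algorithm on $[8\nu^{-1/8},T)$, with the bounds in (a) and (b) replaced by $c\,\nu^{-1/4}$.*

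The constants $c$ and $\nu_0$ depend only on the load, the grasp, $\Lambda$, $\mu$ and the draws. The same holds for the constants in the $O(\cdot)$ terms below. In particular, the task and the noise may be chosen by an adversary who knows the draws. Taking $\nu=\delta^{-1/2}$ gives the orders stated in the abstract.

**Remark 1.** On a bounded time interval, a bound on $\omega$ that is independent of $\nu$ holds automatically. An emulated mass $\bar\mu$ injects the power $\bar\mu\,a_{ik}^\top(w_{ik}-v_i)\le\bar\mu k\lambda\delta^2/4$, which is bounded. Hence the kinetic energy $H$ of the load and the emulated masses obeys $\dot H\le O(1+\sqrt H)$.

The first algorithm has a *probing phase* (Section IV), which measures a frequency response, and an *algebraic phase* (Section V), which inverts it. Section VI treats the second algorithm. The propositions are proved at the end of the paper.

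## IV. Probing Phase

Fix an agent $i$. The emulated masses are isotropic, so the frames of the other agents affect only the directions of their probes. We may therefore work in the frame of agent $i$. Clock offsets affect only phases, and the offset of agent $i$ cancels in the demodulation below, so we set it to zero.

### A. The mobility of a contact point

Call a matrix *of inertia type* if it has the form

$$
\mathcal I(\bar m,h,N)=\begin{bmatrix}\bar mI&-[h]\\ [h]&N\end{bmatrix},\qquad N=N^\top.
$$

These matrices are symmetric and form a ten-dimensional space, over $\mathbb R$ or $\mathbb C$. With $p_j=r_j-r_i$, define

$$
\begin{aligned}
M&=\mathcal I\big(m,\,-mr_i,\,J-m[r_i]^2\big),\\
\Gamma&=\sum_j\mathcal I\big(1,p_j,-[p_j]^2\big),\\
W&=\sum_j\rho_j\,\mathcal I\big(1,p_j,-[p_j]^2\big).
\end{aligned}\tag{5}
$$

These are the inertia matrices about $C_i$ of the load, of unit masses at the contacts, and of masses $\rho_j$ at the contacts. Direct multiplication gives

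$$
G_iMG_i^\top=M_C,\qquad G_i\Gamma G_i^\top=\Gamma_C,\qquad G_iWG_i^\top=\sum_j\rho_jG_jEE^\top G_j^\top.\tag{6}
$$

We write $h_M$, $N_M$, $h_\Gamma$, and so on for their blocks.

For complex $\alpha,\beta$ with nonnegative real parts, put

$$
Z(\alpha,\beta)=M+\alpha\Gamma+\beta W,\qquad X(\alpha,\beta)=Z(\alpha,\beta)^{-1}E.
$$

The matrix $Z$ is complex symmetric with positive definite real part. Hence $Z$ and its lower right block are invertible. We call $X$ the *mobility*.

The filters (3) enter through the functions

$$
\alpha(s)=\frac{\mu}{1+s},\qquad \beta(s)=\frac{\mu}{1+s/2}+\frac{\mu}{1+s/3}.
$$

Write $\imath=\sqrt{-1}$. For a real frequency $\Omega$, let

$$
Z_\Omega=Z\Big(\sum_\lambda\alpha(\imath\Omega/\lambda),\ \sum_\lambda\beta(\imath\Omega/\lambda)\Big),
$$

where the sums run over the layers in use. Let $\lambda_0$ be the smallest rate in use, and let $\Delta_0=\lambda_0^{-1/2}$. We expand all probes into complex exponentials $u_\Omega e^{\imath\Omega t}$, called *tones*.

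**Proposition 1.** *Let Assumption 1 hold and let $\delta\le\nu^{-2}$. For either algorithm and $t\ge3\Delta_0$, we have $|\tilde u_i|\le c_0\mu$, $\dot\omega=O(1)$, and*

$$
\frac{d}{dt}\begin{bmatrix}v_i\\ \omega\end{bmatrix}=L(t)+\sum_\Omega Y_\Omega(t)e^{\imath\Omega t}+O(\nu^{-1}).\tag{7}
$$

*The sum runs over the tones of all agents. The functions $L,\dot L,Y_\Omega,\dot Y_\Omega,\ddot Y_\Omega$ are $O(1)$, with $L$ and $\dot Y_\Omega$ Lipschitz. For a tone of agent $i$, $Y_\Omega(t)=Z_\Omega(t)^{-1}u_\Omega$.*

### B. Estimation of the mobility

Let $B$ be the fourfold convolution of the indicator function of $[0,1]$, and let $\kappa=B+2B'$. This is a $C^1$ function supported on $[0,4]$. For a layer of rate $\lambda$, put $\Delta=\lambda^{-1/2}$. Agent $i$ demodulates a vector signal $q$ by computing

$$
\mathcal D_{\lambda,\ell}[q](t)=-\frac{4}{\mu\Delta}\int_{t-4\Delta}^{t}q(\tau)\,\frac{\partial}{\partial\tau}\Big[\kappa\Big(\frac{t-\tau}{\Delta}\Big)e^{-\imath\lambda\theta_{i\ell}\tau}\chi(\tau)^\top\Big]d\tau.\tag{8}
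$$

**Proposition 2.** *In the setting of Proposition 1, suppose that the $5n$ numbers $\theta_{j\ell}$ are distinct and that $\nu$ is large. If $t\ge3\Delta_0+4\Delta$ and $q=(v_i,\omega)+O(\lambda^{-2})$ on $[t-4\Delta,t]$, then*

$$
\mathcal D_{\lambda,\ell}[q](t)=Z_{\lambda\theta_{i\ell}}(t)^{-1}E_d+O(\lambda^{-1}).
$$

The demodulator acts row by row. In the first algorithm, applying it to $y_i$ therefore gives $E^\top Z^{-1}$, which equals $X^\top$ because $Z$ is symmetric. This is mechanical reciprocity: the linear response to a torque equals the angular response to a force. Torque probes thus replace a gyroscope.

**Result 1.** *In the first algorithm, for $t\ge7\nu^{-1/2}$, the locally computed matrices $\hat X_\ell=\mathcal D_{\nu,\ell}[y_i]^\top$ satisfy*

$$
\hat X_\ell=X\big(\alpha(\imath\theta_{i\ell}),\beta(\imath\theta_{i\ell})\big)+O(\nu^{-1}),\qquad \ell=1,\dots,5.
$$

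## V. Algebraic Phase

### A. Estimation of $n$, $m$, $J$, $z_i$ and $z_C$

The identity $ZX=E$ is linear in $Z$. The next proposition describes what it can leave undetermined at one frequency.

**Proposition 3.** *Write $Z(\alpha,\beta)=\mathcal I(\bar m,h,N)$. The block $A=E^\top X$ is invertible, with*

$$
A^{-1}=\bar mI+[h]N^{-1}[h].\tag{9}
$$

*If a complex matrix $\mathcal I(\tilde m,\tilde h,\tilde N)$ annihilates $X$, then $\tilde m=0$ and $\tilde h=0$. If moreover $h\ne0$, then $\tilde N$ is a multiple of $(Nh)(Nh)^\top$.*

With equal weights and a symmetric load and grasp, the direction $Nh$ can be the same at all frequencies. Random weights prevent this.

**Proposition 4.** *Under Assumption 2, the following holds for almost every $(\rho_1,\dots,\rho_n)$. Let $\theta_1,\dots,\theta_5$ be distinct and positive, let $\alpha_0,\beta_0\ge0$, and set*

$$
\alpha_\ell=\alpha_0+\alpha(\imath\theta_\ell),\qquad \beta_\ell=\beta_0+\beta(\imath\theta_\ell).
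$$

*Then $(M,\Gamma,W)$ is the only triple $(M',\Gamma',W')$ of real matrices of inertia type such that*

$$
(M'+\alpha_\ell\Gamma'+\beta_\ell W')\,X(\alpha_\ell,\beta_\ell)=E,\qquad \ell=1,\dots,5.\tag{10}
$$

In the first algorithm, the agent takes $\alpha_0=\beta_0=0$, substitutes $\hat X_\ell$ in (10), and solves for the thirty real unknowns by linear least squares.

By Proposition 4, the exact system has full column rank. Its singular values, taken in Frobenius norms, do not depend on time, because a rotation of the load transforms all the matrices orthogonally. The least squares solution is therefore $(M,\Gamma,W)+O(\nu^{-1})$ for large $\nu$.

By (5), $m$ and $n$ are the first diagonal entries of $M$ and $\Gamma$, and

$$
r_i=-\frac{h_M}{m},\qquad J=N_M+m[r_i]^2,\qquad z_i=-\frac{h_\Gamma}{n},\qquad z_C=r_i-z_i.\tag{11}
$$

The Gramian $\Gamma_C$ follows from (6).

**Result 2.** *For $t\ge7\nu^{-1/2}$, each agent obtains items 1–3 with error $O(\nu^{-1})$. For large $\nu$, rounding gives $n$ exactly.*

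### B. Estimation of $R$, $\omega$ and $v_C$

The blocks of $G_iWG_i^\top$ give the two vectors

$$
b_1=\sum_j\rho_jr_j,\qquad b_2=-\sum_j\rho_j[r_j]^2\,b_1.
$$

They are fixed in the body and do not depend on $i$.

**Proposition 5.** *If the contact points are not collinear, then $b_1$ and $b_2$ are linearly independent for almost all weights.*

Orthonormalizing $(b_1,b_2)$ and completing to a right-handed basis defines a body frame common to the whole team. Let $R(t)$ be its attitude in the frame of agent $i$. The same construction applied to the estimates gives $\hat R=R+O(\nu^{-1})$.

We have $\dot R=[\omega]R$, and $\ddot R=O(1)$ by Proposition 1. With $\Delta=\nu^{-1/2}$, it follows that

$$
\Delta^{-1}\big(\hat R(t)-\hat R(t-\Delta)\big)\hat R(t)^\top=[\omega(t)]+O(\nu^{-1/2}).
$$

The agent takes $[\hat\omega]$ to be the skew part of the left-hand side, and sets $\hat v_C=y_i-\hat\omega\times\hat r_i$.

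**Result 3.** *For $t\ge8\nu^{-1/2}$, each agent obtains $R$ with error $O(\nu^{-1})$, and $\omega$ and $v_C$ with error $O(\nu^{-1/2})$.*

Almost surely, the frequencies are distinct and Propositions 4 and 5 apply to all agents. Results 2 and 3 and Proposition 1 then prove Theorem 1. ∎

### C. Decentralized load sharing

Let a desired wrench $u^d$ about $C$ be specified in the common body frame. Each agent can rotate it into its own frame and evaluate

$$
f_i=E^\top G_i^\top\Gamma_C^{-1}u^d.
$$

These forces are the minimum-norm solution of $\sum_iG_iEf_i=u^d$. The team therefore computes the centralized force allocation, up to an error $O(\nu^{-1}|u^d|)$, without any message.

The theorems cover all task signals that satisfy Assumption 1. They remain valid when the estimates are fed back through a saturation and a rate limiter, for as long as $|\omega|\le\Lambda$.

## VI. Agents That Apply Only Forces

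Without torque probes, the agent measures only the $3\times3$ block $A$. By (9), this block is unchanged when $(h,N)$ is replaced by $(\sigma h,\sigma^2N)$. It cannot reveal any length.

The second algorithm instead uses the fact that $A$ is anisotropic and turns with the load. The fast layer serves as a gyroscope, and the slow layer uses that gyroscope to measure the whole mobility.

**Proposition 6.** *If the contact points are not collinear, then for almost every draw the matrix $A^*=E^\top X\big(\alpha(\imath\theta_{i1}),\beta(\imath\theta_{i1})\big)$ has three distinct eigenvalues.*

Any matrix that commutes with $A^*$ is then a polynomial in $A^*$, and is therefore symmetric. Hence the map $q\mapsto[q]A^*-A^*[q]$ is injective on $\mathbb R^3$.

By Proposition 2, $\hat A=\mathcal D_{\nu,1}[y_i]$ estimates $A_\nu=E^\top Z_{\nu\theta_{i1}}^{-1}E$ with error $O(\nu^{-1})$. The slow layer contributes $O(\lambda_0/\nu)$ to $Z_{\nu\theta_{i1}}$, so $A_\nu-A^*\to0$ as $\nu\to\infty$.

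Since $A_\nu$ is constant in the body frame, $\dot A_\nu=[\omega]A_\nu-A_\nu[\omega]$ and $\ddot A_\nu=O(1)$. Thus

$$
\nu^{1/2}\big(\hat A(t)-\hat A(t-\nu^{-1/2})\big)=[\omega]\hat A(t)-\hat A(t)[\omega]+O(\nu^{-1/2}).\tag{12}
$$

The agent solves (12) for a real vector $\hat\omega$ by least squares. The smallest singular value of this system is bounded away from zero, uniformly in $t$, for large $\nu$.

**Result 4.** *In the second algorithm, $\hat\omega=\omega+O(\nu^{-1/2})$ for $t\ge4\Delta_0$ and large $\nu$.*

Since $\nu^{-1/2}=\lambda_0^{-2}$, Proposition 2 applies to the slow layer with $q=(y_i,\hat\omega)$, for $t\ge8\Delta_0$. At the slow frequencies, the fast layer contributes $\alpha(0)=\mu$ and $\beta(0)=2\mu$, up to $O(\lambda_0/\nu)$. Therefore

$$
\mathcal D_{\lambda_0,\ell}\big[(y_i,\hat\omega)\big]=X\big(\mu+\alpha(\imath\theta_{i\ell}),\ 2\mu+\beta(\imath\theta_{i\ell})\big)+O(\lambda_0^{-1}).
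$$

The agent solves (10) with $(\alpha_0,\beta_0)=(\mu,2\mu)$. As in Section V, it obtains items 1–4 and $v_C$ with error $O(\lambda_0^{-1})=O(\nu^{-1/4})$. Since $\Delta_0=\nu^{-1/8}$, this and Proposition 1 prove Theorem 2. ∎

**Remark 2 (choice of $\nu$).** The constants above involve only bounds on the data, the smallest gap between the $\theta_{j\ell}$, and finitely many positive singular values. All of these vary continuously, so $c$ and $\nu_0$ can be taken locally uniform in the load, the grasp and the draws.

Now fix $\varepsilon>0$ and a compact family of loads and grasps that satisfy Assumption 2, with $n$ bounded. Each member has a compact set of admissible draws of probability at least $1-\varepsilon$, and this set also serves a neighborhood of the member. A finite cover gives one pair $(c,\nu_0)$ that works for each member with probability at least $1-\varepsilon$. Thus $\nu$ can be chosen before the load is known.

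## VII. Limits on Any Algorithm

**Theorem 3.**

*(a) Consider any causal algorithm, possibly centralized and randomized, whose total applied force never exceeds $\Phi$. For every load and all small $\delta$, there are two scenarios with identical measurements whose masses satisfy*

$$
m'-m\ \ge\ \frac{m^{3/2}\sqrt{\Lambda\delta}}{2\Phi},\qquad m'-m=O(\sqrt\delta).
$$

*They have the same grasp, inertia tensor, initial state and rotational motion. In both, $|e_i|\le\delta$, and $g$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz. In the second, $e_i$ and $g$ depend causally on the applied forces.*

*(b) There are a grasp satisfying Assumption 2 and a choice of private frames for which identical deterministic agents obtain no information on a load that starts at rest, even without noise.*

*Proof.* (a) In the first scenario, let $g=0$ and $e_i=0$, and let $f(t)$ be the total force that the algorithm applies. Put

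$$
\epsilon=\frac{\sqrt{\Lambda\delta/m}}{2\Phi},\qquad \tau=\frac{\delta}{\epsilon\Phi},\qquad \frac1{m'}=\frac1m-\epsilon.
$$

For small $\delta$ we have $m<m'\le2m$, and $m'-m=\epsilon mm'$ lies between $\epsilon m^2$ and $2\epsilon m^2$. Define $\bar f$ by $\tau\dot{\bar f}=f-\bar f$ and $\bar f(0)=0$, so that $|\bar f|\le\Phi$.

In the second scenario, let the mass be $m'$ and let the environment apply the force $m'\epsilon\bar f$ at $C$. This force is at most $\Lambda$ for small $\delta$. Its derivative is at most $4m\epsilon^2\Phi^2/\delta=\Lambda$.

Under the same agent wrenches, the two rotational motions coincide, and

$$
\dot v_C'-\dot v_C=-\epsilon(f-\bar f)=-\epsilon\tau\dot{\bar f}.
$$

Every contact velocity therefore differs by $-\epsilon\tau\bar f$, whose norm is at most $\delta$. The noise $e_i=\epsilon\tau\bar f$ makes the measurements equal. The algorithm, with the same random numbers, then does apply the same wrenches.

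(b) Let $Q_1,\dots,Q_4$ be the identity and the half-turns about the three coordinate axes, so that $\sum_jQ_j=0$. Place agent $j$ at $Q_jp$, where $p=(1,1,1)$, and give it the frame $Q_j$. The contacts form a regular tetrahedron. Take equal clocks and set $\varphi_j$, $g$ and $e_j$ to zero.

While the load is at rest, all agents measure zero and apply the same force $f$ and torque $\tau$ in their own frames. The total force is $\sum_jQ_jf=0$. The total moment about the origin is $\sum_jQ_j(p\times f+\tau)=0$. Hence rest solves the closed-loop equations for every $m$, $J$ and position of $C$. ∎

By part (a), at any given time every such algorithm errs on the mass by at least $(m'-m)/2$, with probability at least $1/2$, in one of the two scenarios. The first algorithm attains this order, by Theorem 1 and Remark 2. Its forces are bounded from $t=0$ if its filters start at $w_{ik}=y_i$, by (15) below. In this setting, communication cannot improve the exponent $1/2$.

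## VIII. Conclusions

Under Assumptions 1 and 2, the velocity of one contact point gives each agent the parameters and the state of a spatial load, the second-order geometry of its team, and a frame shared with its teammates. Messages, synchronization and torques can all be dispensed with, while randomization cannot.

We have not shown that the exponents for the twist or for the second algorithm are optimal, nor that the loads excluded by Assumption 2 must be excluded. The growth of the required bandwidth with $n$ and $1/\mu$ is also open.

## Proofs of Propositions

### Proof of Proposition 1

*Step 0: the filter equations.* Stack the filter outputs of all agents and layers in a vector $a$. Define three matrices with the same block structure:

- $K$ is diagonal and contains the rates $k\lambda$;
- $D$ is diagonal and contains the weights $1,\rho_j,\rho_j$, so that $I\preceq D\preceq2I$;
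- $P$ has the block row $E^\top G_j^\top$ for each filter of agent $j$.

Stack the noises in the same way in a vector $e$, and put $x=a-Ke$. The blocks of $x$ are $k\lambda(v_j-w_{jk})$. Thus $x$ is absolutely continuous and $x(0)=O(\nu)$. Also $Ke=O(\nu^{-1})$.

Let $\pi=\sum_\Omega G_{j(\Omega)}u_\Omega e^{\imath\Omega t}$ be the total probe, where $j(\Omega)$ is the agent that emits the tone. Let $\gamma=\sum_jG_j\varphi_j+g-(0,\omega\times J\omega)$. Then (1) reads

$$
\dot\xi=M_C^{-1}\big(\pi+\gamma-\mu P^\top Da\big).\tag{13}
$$

Since $\dot v_j=E^\top G_j^\top\dot\xi+\omega\times(\omega\times r_j)$, we obtain

$$
K^{-1}\dot x=-Sx+PM_C^{-1}\pi+\bar\gamma-SKe,\qquad S=I+\mu PM_C^{-1}P^\top D.\tag{14}
$$

Here $\bar\gamma$ is $PM_C^{-1}\gamma$ plus the stacked centripetal terms. At all times, $DS$ is symmetric and $DS\succeq I$.

*Step 1: a stability estimate.* Suppose that $K^{-1}\dot z=-Sz+f$ for $t\ge t_0$, with $|f|\le\varepsilon$. The function $V=z^\top DK^{-1}z$ satisfies $V\le2|z|^2/\lambda_0$ and

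$$
\dot V\le-2|z|^2+4|z|\varepsilon\le-|z|^2+4\varepsilon^2.
$$

Hence

$$
V(t)\le e^{-\lambda_0(t-t_0)/2}\,V(t_0)+8\varepsilon^2/\lambda_0.\tag{15}
$$

We claim that if $z(t_0)=O(\nu)$ and $\nu^{-1}\le\varepsilon=O(1)$, then

$$
z(t)=O(\varepsilon)\qquad\text{for }t\ge t_0+\Delta_0.\tag{16}
$$

For $t\ge t_0+\Delta_0/2$, the exponential in (15) is at most $e^{-\sqrt{\lambda_0}/4}$, which decays faster than any power of $\nu$. The part of $z$ in the layer of rate $\lambda_0$ has squared norm at most $3\lambda_0V$, so it is $O(\varepsilon)$. This proves (16) for one layer.

For two layers, mark the slow and fast blocks by $\mathrm s$ and $\mathrm f$. From time $t_0+\Delta_0/2$ on, we have $z_{\mathrm s}=O(\varepsilon)$, $|z_{\mathrm f}|^2\le3\nu V=O(\nu)$, and

$$
K_{\mathrm f}^{-1}\dot z_{\mathrm f}=-S_{\mathrm{ff}}z_{\mathrm f}+O(\varepsilon).
$$

Since $D_{\mathrm f}S_{\mathrm{ff}}\succeq I$, the one-layer argument applies to this equation with rate $\nu$. This proves (16).

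*Step 2: boundedness.* The forcing in (14) is bounded uniformly in $\nu$, in $\mu\le1$ and in the draws. By (16), the same is true of $x$ and $a$ for $t\ge\Delta_0$. With (4), this gives $|\tilde u_i|\le c_0\mu$. With (13), it gives $\dot\xi=O(1)$.

Consequently, for $t\ge\Delta_0$, the function $\bar\gamma$ is Lipschitz, and $S$, $P$, $M_C^{-1}$ and $G_j$ have bounded Lipschitz derivatives. All these bounds are independent of $\nu$.

*Step 3: decomposition.* Define

$$
x^0=S^{-1}\bar\gamma,\qquad x_\Omega=(\imath\Omega K^{-1}+S)^{-1}PM_C^{-1}G_{j(\Omega)}u_\Omega.
$$

For every real $\Omega$ and complex $z$, we have $\operatorname{Re}\,z^*D(\imath\Omega K^{-1}+S)z\ge|z|^2$. Both inverses therefore have norm at most $2$. It follows that $x^0$ is bounded and Lipschitz, and that $x_\Omega$ is bounded with a bounded Lipschitz derivative.

The remainder $z=x-x^0-\sum_\Omega x_\Omega e^{\imath\Omega t}$ solves $K^{-1}\dot z=-Sz+f$, with

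$$
f=-K^{-1}\Big(\dot x^0+\sum_\Omega\dot x_\Omega e^{\imath\Omega t}\Big)-SKe=O(\lambda_0^{-1}).
$$

By (16), $z=O(\lambda_0^{-1})$ for $t\ge2\Delta_0$. For one layer, this is $O(\nu^{-1})$.

For two layers, the slow equation now gives $\dot z_{\mathrm s}=O(1)$, so $z_{\mathrm s}$ is Lipschitz. Moreover $f_{\mathrm f}=O(\nu^{-1})$. Thus $z'=z_{\mathrm f}+S_{\mathrm{ff}}^{-1}S_{\mathrm{fs}}z_{\mathrm s}$ satisfies

$$
K_{\mathrm f}^{-1}\dot z'=-S_{\mathrm{ff}}z'+O(\nu^{-1}),
$$

and $z'=O(\nu^{-1})$ for $t\ge3\Delta_0$.

In both cases, $a$ is the sum of a bounded Lipschitz function, the terms $x_\Omega e^{\imath\Omega t}$, and $O(\nu^{-1})$. Insert this in (13) and differentiate $(v_i,\omega)=G_i^\top\xi$. The only additional term is $\omega\times(\omega\times r_i)$, which is bounded and Lipschitz. We obtain (7), with

$$
Y_\Omega=G_i^\top q_\Omega,\qquad q_\Omega=M_C^{-1}\big(G_{j(\Omega)}u_\Omega-\mu P^\top Dx_\Omega\big).
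$$

*Step 4: the tones of agent $i$.* The definition of $x_\Omega$ is equivalent to $(I+\imath\Omega K^{-1})x_\Omega=Pq_\Omega$. For $j(\Omega)=i$, it follows that

$$
\big(M_C+\mu P^\top D(I+\imath\Omega K^{-1})^{-1}P\big)\,q_\Omega=G_iu_\Omega.
$$

By (6), the matrix on the left is $G_iZ_\Omega G_i^\top$. Hence $Y_\Omega=Z_\Omega^{-1}u_\Omega$. ∎

### Proof of Proposition 2

The derivative in (8) is $O(\lambda)$. An error $O(\lambda^{-2})$ in $q$ thus changes the result by $O(\lambda^{-1})$, and we may take $q=(v_i,\omega)$.

Integrate by parts. The $k$-th column of (8) becomes

$$
\frac2\mu\big(\mathcal K_{\Omega_+}[\dot q]+\mathcal K_{\Omega_-}[\dot q]\big),\qquad \Omega_\pm=\lambda\theta_{i\ell}\pm\frac{2\pi k}{\Delta},
$$

where

$$
\mathcal K_\Omega[z]=\int_0^4\kappa(\sigma)\,z(t-\Delta\sigma)\,e^{-\imath\Omega(t-\Delta\sigma)}\,d\sigma.
$$

The Fourier transform of $\kappa$ is

$$
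\hat\kappa(\zeta)=\int\kappa(\sigma)e^{-\imath\zeta\sigma}d\sigma=(1+2\imath\zeta)\Big(\frac{1-e^{-\imath\zeta}}{\imath\zeta}\Big)^4.
$$

We have $\hat\kappa(0)=1$ and $\hat\kappa'(0)=0$. Both $\hat\kappa$ and $\hat\kappa'$ vanish at the nonzero multiples of $2\pi$, and both are $O(|\zeta|^{-3})$.

Fix $\Omega\in\{\Omega_+,\Omega_-\}$ and apply $\mathcal K_\Omega$ to each term of (7), recalling that $\Delta^2=\lambda^{-1}$. The remainder in (7) contributes $O(\nu^{-1})$.

*The Lipschitz term.* Write $L(t-\Delta\sigma)$ as $L(t)$ plus a difference. The constant part contributes $O(|\hat\kappa(-\Omega\Delta)|)=O(\Delta^3)$. The product of the difference with $\kappa$ vanishes at the endpoints and has $\sigma$-derivative $O(\Delta)$. One integration by parts bounds its contribution by $O(1/\Omega)=O(\lambda^{-1})$.

*A tone $\Omega'$.* Expand $Y_{\Omega'}$ to first order at $t$, and put $\zeta=(\Omega'-\Omega)\Delta$. The contribution is

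$$
e^{\imath(\Omega'-\Omega)t}\Big(Y_{\Omega'}(t)\,\hat\kappa(\zeta)-\imath\Delta\,\dot Y_{\Omega'}(t)\,\hat\kappa'(\zeta)\Big)+O(\Delta^2).
$$

There are three cases.

- If $\Omega'=\Omega$, the contribution is $Y_\Omega(t)+O(\Delta^2)$.
- If $\Omega'$ is another sideband of the carrier $\lambda\theta_{i\ell}$, then $\zeta$ is a nonzero multiple of $2\pi$. Only $O(\Delta^2)$ remains.
- Any other tone has a different carrier, belongs to the other layer, or has negative frequency. For large $\nu$, $|\Omega'-\Omega|$ is then at least a constant times $\lambda$. So $|\zeta|$ is at least a constant times $\Delta^{-1}$, and again only $O(\Delta^2)$ remains.

The tones $\Omega_\pm$ of agent $i$ have amplitude $\mu/4$ times the $k$-th unit vector. Up to $O(\lambda^{-1})$, the column is therefore the $k$-th column of $\frac12\big(Z_{\Omega_+}^{-1}+Z_{\Omega_-}^{-1}\big)$.

The second derivative of $Z_\Omega^{-1}$ in $\Omega$ is $O(\Omega^{-2})$. The frequencies $\Omega_\pm$ lie symmetrically about $\lambda\theta_{i\ell}$, at distance $O(\sqrt\lambda)$. The average is thus $Z_{\lambda\theta_{i\ell}}^{-1}+O(\lambda^{-1})$. ∎

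### Proof of Proposition 3

Let $A_\omega$ be the lower block of $X$. The equation $ZX=E$ reads

$$
\bar mA-[h]A_\omega=I,\qquad [h]A+NA_\omega=0.
$$

So $A_\omega=-N^{-1}[h]A$, and (9) follows.

Since $A$ is invertible, $\mathcal I(\tilde m,\tilde h,\tilde N)X=0$ is equivalent to

$$
\tilde mI+[\tilde h]N^{-1}[h]=0,\qquad [\tilde h]=\tilde NN^{-1}[h].
$$

The matrix $[h]$ is singular, so $\tilde m=0$. If $h=0$, the second equation gives $\tilde h=0$.

If $h\ne0$, then $N^{-1}[h]$ has rank two. A nonzero $[\tilde h]$ has a one-dimensional kernel, so the first equation gives $\tilde h=0$. The left kernel of $[h]$ is spanned by $h^\top$. The second equation therefore gives $\tilde N=q\,(Nh)^\top$ for some vector $q$. Since $\tilde N$ is symmetric, $q$ is a multiple of $Nh$. ∎

### Proof of Proposition 4

Call the five pairs $(\alpha_\ell,\beta_\ell)$ the *nodes*.

*Step 1: interpolation.* We show that a real polynomial in $(\alpha,\beta)$ is zero if it has degree at most one and vanishes at two nodes, or has degree at most two and vanishes at four nodes. By a translation, we may take $\alpha_0=\beta_0=0$.

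Substitute $\alpha(s)$ and $\beta(s)$ and clear denominators. The resulting polynomial in $s$ has degree at most three, respectively six. It has four, respectively eight, roots $\pm\imath\theta_\ell$, so it vanishes identically.

It remains to see that the functions $1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2$ of $s$ are linearly independent. In a linear relation, the double poles eliminate $\alpha^2$ and $\beta^2$. The poles at $-2$ and $-3$ then eliminate $\beta$ and $\alpha\beta$, because $\alpha(-2)\ne\alpha(-3)$. Finally, $1$ and $\alpha$ are independent.

*Step 2: consequences of non-uniqueness.* For almost all weights, $h_W\ne0$. Assume this.

The difference of two solutions of (10) gives a real affine function $\mathcal I(\tilde m,\tilde h,\tilde N)$ of $(\alpha,\beta)$ that annihilates $X$ at every node. By Proposition 3 and Step 1, $\tilde m\equiv0$ and $\tilde h\equiv0$. Suppose that $\tilde N\not\equiv0$.

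Let $h$ and $N$ be the blocks of $Z(\alpha,\beta)$. The affine function $h$ is nonzero, so it vanishes at no more than one node. At the other nodes, $\tilde N$ has rank at most one by Proposition 3. By Step 1, all its $2\times2$ minors vanish identically.

The average of two non-proportional real symmetric matrices of rank one has rank two. All values of $\tilde N$ at real points are therefore proportional. Hence $\tilde N=\psi(\alpha,\beta)\,qq^\top$, with a real vector $q\neq0$ and a nonzero real affine function $\psi$.

The function $\psi$ is nonzero at four or more nodes. At each of these, $q\times Nh=0$, either by Proposition 3 or because $h=0$. By Step 1, the quadratic function $q\times Nh$ vanishes identically. Its coefficients of $1$, $\beta$ and $\beta^2$ show that

$$
N_Mh_M,\qquad N_Mh_W+N_Wh_M,\qquad N_Wh_W\quad\text{are all multiples of }q.\tag{17}
$$

*Step 3: condition (17) fails for almost all weights.* Let $f_{jk}$ be the vector from $C_i$ to its orthogonal projection on the line $C_jC_k$. Then

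$$
|p_j-p_k|^2f_{jk}=\big(|p_k|^2-p_j^\top p_k\big)p_j+\big(|p_j|^2-p_j^\top p_k\big)p_k.
$$

Expanding $N_Wh_W=-\sum_{j,k}\rho_j\rho_k[p_j]^2p_k$ therefore gives

$$
N_Wh_W=\sum_{j<k}\rho_j\rho_k\,|p_j-p_k|^2f_{jk}.\tag{18}
$$

In each of the two cases below, (17) forces a nonzero polynomial in the weights to vanish. This happens only on a null set.

*Case $r_i=0$.* Here $h_M=0$, and (17) implies $N_Mh_W\times N_Wh_W=0$. Choose $j,k$ with $p_j,p_k$ linearly independent, and evaluate this polynomial with all other weights set to zero. By (18), $N_Wh_W$ has the fixed direction $f_{jk}\ne0$. The direction of $N_M(\rho_jp_j+\rho_kp_k)$ varies with $\rho_j/\rho_k$. So the polynomial is nonzero.

*Case $r_i\ne0$.* Here $N_Mh_M=-mJr_i\ne0$, and (17) implies $Jr_i\times N_Wh_W=0$. By (18), this polynomial is nonzero unless every $f_{jk}$ is a multiple of $Jr_i$. If the other contacts are collinear, Assumption 2 excludes that.

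Otherwise, three of the other contacts form a triangle. Suppose that the projections of $C_i$ on its three side lines all lie on the line $\mathcal L$ through $C_i$ with direction $Jr_i$. The side lines have no common point, so two of the projections differ. Hence $\mathcal L$ lies in the plane of the triangle.

Since $C_i$ is not a vertex, it lies off at least two side lines. Both are then perpendicular to $\mathcal L$, and hence parallel. This is a contradiction. ∎

### Proof of Proposition 5

Identity (18) holds with $C$ in place of $C_i$, and its left-hand side is then $b_2$. Since the contacts are not collinear, some $r_j,r_k$ are linearly independent. Set all other weights to zero. Then $b_2$ has a fixed nonzero direction, while the direction of $b_1=\rho_jr_j+\rho_kr_k$ varies. So $b_1\times b_2$ is a nonzero polynomial in the weights. ∎

### Proof of Proposition 6

For positive weights, $N_W\succ0$, because the vectors $p_j$ are not all parallel. We first show that

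$$
U=[h_W]^\top N_W^{-1}[h_W]
$$

has distinct eigenvalues for almost all weights. Its discriminant is a rational function of the weights, so one example suffices.

Keep only two positive weights, with $p_j,p_k$ linearly independent. Then $N_W$ splits into a $2\times2$ block $\Sigma\succ0$ on the plane of $p_j,p_k$ and the scalar $\operatorname{tr}\Sigma$ on its normal. The vector $h_W\ne0$ lies in that plane. Let $q$ be a unit vector of the plane orthogonal to $h_W$. The eigenvalues of $U$ are

$$
0,\qquad \frac{|h_W|^2}{\operatorname{tr}\Sigma},\qquad |h_W|^2\,q^\top\Sigma^{-1}q.
$$

They are distinct, because $q^\top\Sigma^{-1}q\ge1/\lambda_{\max}(\Sigma)>1/\operatorname{tr}\Sigma$.

Now fix positive weights for which $U$ has distinct eigenvalues. Evaluate the right-hand side of (9) at $(\alpha(s),\beta(s))$, which gives a rational matrix function of $s$. As $s\to-2$, $\beta(s)$ diverges while $\alpha(s)$ stays bounded. This matrix function, divided by $\beta(s)$, therefore tends to $\big(\sum_j\rho_j\big)I-U$.

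Its discriminant is thus a nonzero rational function of $s$, and it vanishes at $s=\imath\theta$ for only finitely many $\theta$. Almost surely, $\theta_{i1}$ is not one of them. Then $(A^*)^{-1}$, and hence $A^*$, has three distinct eigenvalues. ∎
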